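# Dynamic Euclidean Facility Location: $O(c)$-Approximation in $n^{1/c^4}$ Update Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study facility location with uniform opening costs in $\mathbb R^d$, where a set of open facilities must be maintained while points are inserted and deleted. Bhattacharya et al. (2024) gave an $O(c)$-approximation with $\tilde O(\mathrm{poly}(d)\,n^{1/c+o(1)})$ amortized update time and $O(1)$ amortized recourse. For every fixed $c\ge1$, we obtain an $O(c)$-approximation with $O(d\,n^{1/c^4})$ worst-case update time and $O(1)$ worst-case recourse. The guarantees hold with high probability over polynomially many updates chosen by an oblivious adversary. To our knowledge, the exponent is new even for static algorithms, where it was $1/c^2$. The gain comes from a reduction that works in every metric: a $\rho$-approximate near-neighbor oracle suffices for an $O(\sqrt\rho)$-approximation, using $\mathrm{poly}(\rho,\log n)$ oracle calls and distance evaluations per update. We also show that a black-box reduction needs $\Omega(n/\rho)$ calls per update to beat $\sqrt\rho$ by more than a constant factor.

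## 1. Introduction

Facility location is a basic way to cluster data when the number of clusters is not known beforehand. Given points in a metric space and an opening cost $f$, one selects some of the points as facilities. One then pays $f$ for each facility, plus the distance from each point to its closest facility. Constant-factor approximations have long been known (Jain & Vazirani, 2001; Mettu & Plaxton, 2003), and much later work asks how cheaply such solutions can be found.

In the *fully dynamic* version, points arrive and depart one at a time. An algorithm is judged by its approximation ratio, by its *update time*, and by its *recourse*, which is the number of facilities it opens or closes in response to an update.

Constant ratios are achievable with near-linear update time in general metrics (Cohen-Addad et al., 2019), and with update time exponential in the dimension in doubling metrics (Goranci et al., 2018). For high-dimensional Euclidean space, Bhattacharya et al. (2024) achieved ratio $O(c)$ with $\tilde O(\mathrm{poly}(d)\,n^{1/c+o(1)})$ amortized update time and $O(1)$ amortized recourse. They turn a $\rho$-approximate nearest-neighbor oracle into an $O(\rho^2)$-approximation, and locality-sensitive hashing (LSH) supplies such an oracle with operation time about $n^{1/\rho^2}$.

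The natural next target is a reduction with ratio $O(\rho)$, which would give the exponent $1/c^2$. This would match the best static trade-off we know of, obtained by combining Goel et al. (2001) with Andoni & Indyk (2006). We show that one can go further: the solution can be much more accurate than the oracle used to find it.

**Theorem 1.1.** *Fix a constant $c\ge1$. There is a randomized fully dynamic algorithm for facility location with uniform opening costs in Euclidean space $\mathbb R^d$ with the following guarantee. Consider any sequence of $n^{O(1)}$ updates, fixed in advance, that starts from the empty set and keeps at most $n$ points present. With high probability, the algorithm maintains an $O(c)$-approximate set of facilities at all times, with $O(d\,n^{1/c^4})$ worst-case update time and $O(1)$ worst-case recourse. The constants in the ratio and the recourse do not depend on $c$.*

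For update time $n^{\varepsilon}$, the ratio thus drops from $O(1/\varepsilon)$ to $O(\varepsilon^{-1/4})$. Inserting the points one by one gives a static $O(c)$-approximation in time $O(d\,n^{1+1/c^4})$. Under the same assumptions we also get ratio $O(\sqrt{\log n/\log\log n})$ with update time $d\cdot\mathrm{polylog}\,n$ (Corollary 4.7).

These results follow from Theorem 4.6, which achieves ratio $O(\sqrt\rho)$ in any metric with a $\rho$-approximate oracle, at the price of $\mathrm{poly}(\rho,\log n)$ oracle calls and distance evaluations per update. Theorem 5.1 shows that the square root is optimal for reductions that treat the metric and the oracle as black boxes. It is not a lower bound for Euclidean space itself.

As in the main theorem of Bhattacharya et al. (2024), the maintained object is the set of facilities, and each point is charged its true distance to that set. We do not maintain an assignment of points to facilities or an estimate of the cost. We have not optimized the constants.

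### 1.1. Technical Overview

Assume $f=1$, and write $\mathtt{Opt}$ for the optimal cost.

**Technical Contribution: Splitting the Oracle's Error.** Give each point $p$ a random label $h(p)$, which is a uniform number in $[0,1]$ rounded up to a power of two. Fix a parameter $\gamma$. The point $p$ asks the oracle for a point with label $h(p)/2$ within distance $\gamma h(p)$, and becomes a facility if none is returned.

The oracle can fail to return a point only if there is none within distance $\gamma h(p)/\rho$. We show that this happens for about $(\rho/\gamma)\,\mathtt{Opt}$ points.

By following the oracle's answers, every point $q$ reaches a facility within distance $2\gamma h(q)$. For a typical point this bound is useless. However, an optimal cluster with $m$ points has a central point $q$ with label about $1/m$, and all $m$ points can travel through $q$. The trips to $q$ cost as much as in the optimum, up to a constant, and the trips onward cost $O(\gamma)$ in total. The algorithm never has to find the trips to $q$, so the oracle's error does not affect them. The ratio is therefore $O(\rho/\gamma+\gamma)$, and we set $\gamma=\sqrt\rho$.

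**Our Dynamic Algorithm.** A deletion may invalidate the oracle's answers for many points. We limit this number to $O(\log n)$, using the fact that many nearby points with equal labels certify that a point with half that label is nearby (Section 3). All points that newly need a facility are close to the updated point, so one new facility can serve them all (Section 4.1). Facilities that are no longer needed are closed at a constant rate.

**Small Optima.** The analysis above is concentrated only when $\mathtt{Opt}$ exceeds a polylogarithmic threshold. Below that threshold we can afford exact distance computations on a small sample, and we use them to maintain a second solution (Section 4.2). We switch gradually between the two solutions (Section 4.3).

### 1.2. Related Work

The closest work is that of Bhattacharya et al. (2024), and we reuse two of its ideas. One is the rounding to powers of two of the random labels of Czumaj et al. (2024). The other is that a tight group of points can certify its own members.

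Comparing a distance with a random threshold goes back to Meyerson (2001), and rescaling to balance opening and connection costs appears in Charikar & Guha (1999). For small optima we use the radii of Mettu & Plaxton (2003), their estimation by sampling (Bădoiu et al., 2005), and nets at geometric scales as in Goranci et al. (2018). Lazy updates based on the slow drift of the optimum were used by Cohen-Addad et al. (2019). The new ingredients are the analysis that splits the oracle's error and its worst-case dynamic implementation.

Later high-dimensional work has concentrated on $k$-median and $k$-means. It includes a dynamic $\mathrm{poly}(1/\varepsilon)$-approximation with $\tilde O(k^\varepsilon)$ update time (Bhattacharya et al., 2025), dynamic tree embeddings with logarithmic distortion (Goranci et al., 2026), and static algorithms based on spanners (Jiang et al., 2025). Worst-case recourse has been studied for $k$-center (Łącki et al., 2024; Grilnberger & Skarlatos, 2026) and $k$-median (Fan, 2026).

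## 2. Preliminaries

By scaling, we assume $f=1$. Update $t$ inserts or deletes a point $x_t$, and $P_t$ is the resulting point set, with $P_0=\emptyset$. We know a bound $n\ge2$ on $|P_t|$. There are $n^{O(1)}$ updates, and they do not depend on the algorithm's random bits. We need no bound on the aspect ratio. Each insertion creates a new element, even at a location used before, so
$$P_s\cap P_t\subseteq P_u\qquad\text{for } s\le u\le t. \tag{1}$$

Let $U$ be the set of all elements ever inserted. For $F\subseteq U$, put $\mathtt{conn}_t(F)=\sum_{p\in P_t}\mathtt{dist}(p,F)$. We must maintain $F_t\subseteq P_t$ with small cost $|F_t|+\mathtt{conn}_t(F_t)$. We compare it with $\mathtt{Opt}_t=\min_{O\subseteq U}(|O|+\mathtt{conn}_t(O))$, which is at most the optimum over subsets of $P_t$. Adding a client raises this minimum by an amount in $[0,1]$, so
$$|\mathtt{Opt}_t-\mathtt{Opt}_s|\le|t-s|. \tag{2}$$

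**Notations.** Let $B_t(p,r)=\{q\in P_t:\mathtt{dist}(p,q)\le r\}$. When $t$ is fixed, $O$ denotes an optimal solution, $C_o$ is the cluster of $o\in O$, and $\delta_p$ is the distance from $p$ to its center. Let $m_o=|C_o|$, and let $\bar\delta_o$ be the average of $\delta_p$ over $C_o$. The set $I_o=\{p\in C_o:\delta_p\le2\bar\delta_o\}$ has at least $m_o/2$ points.

Put $L=\lceil\log_2n\rceil$ and $b=\lceil\kappa_0\log_2n\rceil>L$, where $\kappa_0$ is a sufficiently large constant. We use $n^{O(1)}$ random events, each failing with probability $e^{-\Omega(b)}$. Hence they hold simultaneously with probability $1-n^{-C}$, for any prescribed constant $C$; we abbreviate this as *whp*. The constants $\kappa_1,\kappa_2,\kappa_3$ below are absolute. For independent variables $X_j\in[0,M]$ we use the Chernoff bound
$$\Pr\Big[\sum_jX_j>2\sum_j\mathbb E X_j+Mb\Big]\le e^{-b}. \tag{3}$$

By *work* we mean the number of distance evaluations and elementary operations, not counting oracle operations.

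**Near-Neighbor Oracle.** An oracle with factor $\rho\ge1$ and radius $R$ stores a set $S$ under insertions and deletions. On a query $p$, it returns either a point of $S$ within distance $R$ of $p$, or $\bot$. It may return $\bot$ only if $\mathtt{dist}(p,S)>R/\rho$. A $\rho$-approximate nearest-neighbor oracle provides this with one extra distance evaluation.

The oracle may be randomized. In that case we require that, for any update sequence fixed in advance, whp it would answer every query from $U$ correctly after every update. The sets we store never depend on the oracles' random bits, so we treat all answers as correct.

**Lemma 2.1.** *In Euclidean space $\mathbb R^d$ there are such oracles, for every radius, with the following worst-case operation times.*

*(i) $d\,n^{1/(3c^4)+o(1)}$, for $\rho=2c^2$ and any fixed $c\ge1$.*

*(ii) $d\cdot\mathrm{polylog}\,n$, for $\rho=\log n/\log\log n$ and large $n$.*

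This is standard LSH; Appendix A gives the details.

**Radii.** For $p\in P_t$, let $r_t(p)=\min\{r>0:|B_t(p,r)|\ge1/r\}$, a variant of the Mettu–Plaxton radius. Then $r_t(p)\in[1/n,1]$, and $r_t(p)\le r$ if and only if $|B_t(p,r)|\ge1/r$.

**Lemma 2.2.** *For $p,q\in P_t$ we have $r_t(q)\le r_t(p)+\mathtt{dist}(p,q)$. Moreover, $\sum_{p\in P_t}r_t(p)\le3\,\mathtt{Opt}_t$.*

*Proof.* The ball $B_t(q,r_t(p)+\mathtt{dist}(p,q))$ contains $B_t(p,r_t(p))$, which gives the first claim. For $p\in C_o$, the ball of radius $\delta_p+2\bar\delta_o+2/m_o$ around $p$ contains $I_o$, so this radius is at least $r_t(p)$. Summing over $C_o$ gives $3\sum_{p\in C_o}\delta_p+2$. □

### 2.1. A Static Algorithm

Each point independently receives a *level* $\ell(p)\in\{0,\dots,L\}$ with $\Pr[\ell(p)\ge i]=2^{-i}$. Its *label* is $h(p)=2^{-\ell(p)}$. Note that
$$\Pr[h(p)\le y]\le y\ \text{ for } y\ge0,\qquad \Pr[h(p)\le y]\ge y/2\ \text{ for } y\in[1/n,1]. \tag{4}$$
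Fix $\gamma\in(0,\rho]$, and let $R_i=\gamma2^{-i}$.

**Algorithm 1** (static)

1. For each $i<L$, store the points of level $i+1$ in an oracle $\mathcal O_i$ with radius $R_i$.
2. Open $p$ if $\ell(p)=L$, or if $\mathcal O_{\ell(p)}$ answers $\bot$ on $p$.

Following the oracles' answers shows that every point $q$ has a facility within distance $2\gamma h(q)$. The next lemma converts such a guarantee into a bound on the connection cost.

**Lemma 2.3.** *Fix $t$. Whp, for every $\theta\ge0$ and every set $G$ with $\mathtt{dist}(q,G)\le\theta h(q)$ for all $q\in P_t$, we have $\mathtt{conn}_t(G)\le3\,\mathtt{Opt}_t+8\theta(\mathtt{Opt}_t+b)$.*

*Proof.* Let $q_o$ have the smallest label in $I_o$, and put $W_o=m_oh(q_o)$. Each $p\in C_o$ satisfies $\mathtt{dist}(p,G)\le\delta_p+2\bar\delta_o+\theta h(q_o)$. Hence
$$\mathtt{conn}_t(G)\le3\sum_p\delta_p+\theta\sum_oW_o.$$
We have $W_o\le m_o$. For $1\le y\le m_o$, (4) gives
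$$\Pr[W_o>y]\le(1-y/(2m_o))^{m_o/2}\le e^{-y/4}.$$
Therefore $\mathbb E\,e^{W_o/8}\le e^{1/8}+\int_1^\infty\frac18e^{-y/8}\,dy<e$. The variables $W_o$ are independent, so Markov's inequality gives $\sum_oW_o\le8(|O|+b)$ with probability at least $1-e^{-b}$. □

To count facilities, call $p\in S$ *lonely in $S$* if no point of $S$ has level $\ell(p)+1$ and lies within distance $\gamma h(p)/\rho$ of $p$. Let $\mathtt{lon}(S)$ be the number of such points. Every point opened by Algorithm 1 is lonely in the input.

**Claim 2.4.** *Fix a set $S$ and $i<L$. The probability that $S$ has at least $b$ points of level $i$ and none of level $i+1$ is at most $(2/3)^b$.*

*Proof.* Condition on which points have level in $\{i,i+1\}$. Each of them independently has level $i$ with probability at most $2/3$. □

**Lemma 2.5.** *Fix $t$ and $S\subseteq P_t$. Whp, $\mathtt{lon}(S)=O((\rho/\gamma)\,\mathtt{Opt}_t+b^3)$, with an absolute constant.*

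*Proof.* Let $\alpha=\rho/\gamma\ge1$. First consider the points with $\ell(p)=L$ or $h(p)<2\alpha\delta_p$. By (4), their expected number is at most $1+2\alpha\,\mathtt{Opt}_t$. By (3), whp there are at most $2+4\alpha\,\mathtt{Opt}_t+b$ of them.

Any other lonely point $p\in C_o$ has a level $i<L$ and lies in
$$S_{o,i}=\{q\in S\cap C_o:\delta_q\le2^{-i}/(2\alpha)\}.$$
This set has diameter at most $2^{-i}/\alpha=\gamma h(p)/\rho$, so it contains no point of level $i+1$. Define $Y_{o,i}$ to be the number of level-$i$ points in $S_{o,i}$ if that set has no point of level $i+1$, and $0$ otherwise. It remains to bound $\sum_{o,i}Y_{o,i}$.

Fix $o$ and put $y_i=2^{-i}|S_{o,i}|$. Then
$$\mathbb E\,Y_{o,i}\le|S_{o,i}|\,2^{-i-1}(1-2^{-i-2})^{|S_{o,i}|-1}\le y_ie^{-y_i/4}.$$
The sets $S_{o,i}$ shrink as $i$ grows, so $y_{i+1}\le y_i/2$. Each interval $[2^j,2^{j+1})$ thus contains at most one $y_i$, and
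$$\sum_i\mathbb E\,Y_{o,i}\le\sum_{j\in\mathbb Z}2^{j+1}e^{-2^j/4}=O(1).$$
The variables $Y_o=\sum_i\min(Y_{o,i},b)$ are independent and lie in $[0,b^2]$. By (3), whp $\sum_oY_o\le O(|O|)+b^3$. By Claim 2.4, whp no $Y_{o,i}$ exceeds $b$, so the truncation changes nothing. □

With $\gamma=\sqrt\rho$, the two lemmas show that Algorithm 1 has cost $O(\sqrt\rho\,(\mathtt{Opt}+b^3))$ whp. We next make it dynamic, and then remove the additive term.

## 3. A Key Building Block

The following data structure maintains a set of *roots*, which play the role of the facilities of Algorithm 1. A point's level is drawn when it is inserted and never changes.

**Theorem 3.1.** *For every $\gamma\in(0,\rho]$, there is a data structure $\mathcal H_\gamma$ that maintains a set $D_t\subseteq P_t$ and reports its changes. It uses $O(b)$ oracle operations and $\mathrm{polylog}\,n$ work per update, in the worst case. Whp, the following hold for all $t$.*

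*(i) Each $p\in P_t$ has a root $z\in D_t$ with $h(z)\le h(p)$ and $\mathtt{dist}(p,z)\le4\gamma h(p)$.*

*(ii) We have $|D_t\triangle D_{t-1}|\le3b$, and each $z\in D_t\setminus D_{t-1}$ satisfies $\mathtt{dist}(z,x_t)\le2\gamma h(z)$.*

*(iii) For all $s\le t$, we have $|D_s|\le\kappa_1((\rho/\gamma)\,\mathtt{Opt}_t+b^3)+2(t-s)$.*

Running several copies with a constant $\gamma$ gives a sample from which the radii can be estimated up to a constant factor, independent of $\rho$.

**Corollary 3.2.** *Run $2b+1$ independent copies of $\mathcal H_{1/4}$. Let $Z_t$ be the union of their root sets, and $M_t$ the sum of the sizes of these sets. Whp, for all $t$ and all $p\in P_t$, we have $\mathtt{dist}(p,Z_t)\le8r_t(p)$, and a value $\hat r_t(p)\in[r_t(p),32r_t(p)]$ can be computed with $O(M_t)$ work.*

### 3.1. Proof of Theorem 3.1

We keep the oracles $\mathcal O_i$ of Algorithm 1 up to date, and we maintain the following invariant.

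**Invariant 3.3.** Each point $p\in P_t$ of level $i$ is in exactly one of three states.

- It is a *root*. The roots are kept in a first-in-first-out queue.
- It is a *child* of a point $q\in P_t$ of level $i+1$ with $\mathtt{dist}(p,q)\le R_i$. Every point has fewer than $b$ children.
- It belongs to a *block*. A block is a set of $b$ points of $P_t$, all of level $i<L$, with diameter at most $2R_i$.

**Algorithm 2** PLACE($p$)

1. If $\ell(p)=L$, or $\mathcal O_{\ell(p)}$ answers $\bot$ on $p$, append $p$ to the queue and stop.
2. Otherwise make $p$ a child of the answer $q$.
3. If $q$ now has $b$ children, detach them from $q$ and make them a block.

**Insertion of a Point.** Draw the level of $x_t$, update the oracles, and call PLACE($x_t$).

**Deletion of a Point.** Remove $x_t$ from the oracles and from the queue, child list or block that holds it. If it was in a block, dissolve that block. Call PLACE on each child of $x_t$ and on each remaining member of the dissolved block.

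**Cleaning.** At the end of every update, repeat the following four times: if the queue is nonempty, remove its first point and call PLACE on it.

These steps preserve Invariant 3.3 and make at most $2b+2$ calls to PLACE, which gives the bounds on oracle operations and work. An update creates at most $2b-2$ roots and removes at most five. A new root of level $i$ is $x_t$ itself, a former child of $x_t$, or a former member of its block. In each case it is within distance $2R_i$ of $x_t$. This proves (ii).

For (i), apply Claim 2.4 to every ball $B_t(p,2R_i)$. Whp, each such ball with $b$ points of level $i<L$ also has a point of level $i+1$. So every non-root of level $i$, whether a child or a block member, has a point of level $i+1$ within distance $2R_i$. Iterating reaches a root after total distance at most $\sum_{j\ge i}2R_j\le4R_i$.

For (iii), define $\Lambda_t=\max_{s\le t}\mathtt{lon}(P_s\cap P_t)$. We use the fact that if $S\subseteq S'$, then a point of $S$ that is lonely in $S'$ is also lonely in $S$.

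**Claim 3.4.** *For $u\le t$, we have $\Lambda_u\le\Lambda_t+(t-u)$.*

*Proof.* Let $s\le u$. By (1), $P_s\cap P_t\subseteq P_s\cap P_u$, and the difference consists of at most $t-u$ deleted points. Hence $\mathtt{lon}(P_s\cap P_u)\le\mathtt{lon}(P_s\cap P_t)+(t-u)$. □

**Claim 3.5.** *For all $t$, we have $|D_t|\le2\Lambda_t$.*

*Proof.* We use induction on $t$, and may assume $D_t\ne\emptyset$. Let $z_0$ be first in the queue after update $t$, and let $s$ be the update during which it was last appended.

Every $z\in D_t$ was last appended during some update $u\in[s,t]$, and was then lonely in $P_u$. If $z\in P_s$, then by (1) it is lonely in $P_s\cap P_t$. At most $t-s$ points of $P_t$ lie outside $P_s$. Hence $|D_t|\le\Lambda_t+(t-s)$, which suffices if $s=t$.

If $s<t$, each of the updates $s+1,\dots,t$ removed four points that were ahead of $z_0$ in the queue. By induction and Claim 3.4,
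$$4(t-s)\le|D_s|\le2\Lambda_s\le2\Lambda_t+2(t-s).$$
Thus $t-s\le\Lambda_t$, and the claim follows. □

The two claims give $|D_s|\le2\Lambda_t+2(t-s)$ for $s\le t$. The sets $P_s\cap P_t$ do not depend on the levels, so Lemma 2.5 applies to all of them. This bounds $\Lambda_t$ and proves (iii). □

### 3.2. Proof of Corollary 3.2

Fix $t$ and $p\in P_t$, and write $r=r_t(p)$. For copy $j$, with labels $h_j$ and roots $D_t^j$, define
$$\phi_j^*=\min_{q\in P_t}\max\{\mathtt{dist}(p,q),h_j(q)\},\qquad \phi_j=\min_{z\in D^j_t}\max\{\mathtt{dist}(p,z),h_j(z)\}.$$
Theorem 3.1(i) with $\gamma=1/4$ gives $\phi_j^*\le\phi_j\le2\phi_j^*$.

We have $|B_t(p,r/4)|<1/r'$ for every $r'\in[r/4,r)$, so $|B_t(p,r/4)|\le1/r$. By (4), $\Pr[\phi_j^*<r/4]\le1/4$.

If $4r\ge1$, then $\phi_j^*\le h_j(p)\le4r$. Otherwise, each of the at least $1/r$ points of $B_t(p,r)$ has label at most $4r$ with probability at least $2r$. So in both cases $\Pr[\phi_j^*>4r]\le e^{-2}<1/4$.

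By Hoeffding's inequality, whp the median of the $\phi_j^*$ lies in $[r/4,4r]$. The median of the $\phi_j$ then lies in $[r/4,8r]$. In particular, some root is within distance $8r$ of $p$. We let $\hat r_t(p)$ be four times the median of the $\phi_j$, computed by scanning the roots. □

## 4. Our Dynamic Algorithm

We run one copy of $\mathcal H_{\sqrt\rho}$, whose roots we denote by $D_t$, together with the copies of Corollary 3.2. Throughout this section we assume the high-probability events of Theorem 3.1, Corollary 3.2 and Lemma 2.3. Everything else is deterministic.

### 4.1. Maintaining Facilities for a Local Stream of Requests

A *request stream* consists of sets $Q_t\subseteq P_t$ for $t\ge t_0$, with a radius $\sigma_t(z)$ for each $z\in Q_t$. A point $z\in Q_t$ is *fresh* at time $t>t_0$ if $z\notin Q_{t-1}$ or $\sigma_t(z)<\sigma_{t-1}(z)$. The stream is *local* if every fresh point satisfies $\mathtt{dist}(z,x_t)\le\sigma_t(z)$.

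**Lemma 4.1.** *Given a local stream, one can maintain $G_t\subseteq P_t$ such that $|G_t|\le|Q_t|$ and $\mathtt{dist}(z,G_t)\le2\sigma_t(z)$ for all $z\in Q_t$. For $t>t_0$ we have $|G_t\setminus G_{t-1}|\le2$. The work is $O(\log n)$ per update, per initial request, and per change in the stream.*

*Proof.* We maintain disjoint *groups* that together contain $Q_t$. A group consists of a *leader* in $P_t$ and a set of *followers* in $Q_t$. It also has an *anchor*, which is a location that may no longer be occupied. The set $G_t$ consists of the leaders. We keep two properties.

(a) If $z$ is a follower in a group with leader $y$ and anchor $a$, then $\mathtt{dist}(y,a)\le\mathtt{dist}(z,a)\le\sigma_t(z)$.

(b) Every group contains a point of $Q_t$.

Property (a) gives the distance bound, and (b) gives the size bound. At time $t_0$, each request forms its own group. Afterwards, update $t$ is handled as follows.

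1. Remove from their groups all followers that have left the stream or are fresh.
2. If $x_t$ was a leader and is deleted, promote the follower closest to that group's anchor. If there is no follower, discard the group.
3. If there are fresh points that are not leaders, put them in one new group with anchor $x_t$. The one closest to $x_t$ becomes its leader.
4. Discard every group that violates (b).

Property (a) holds in the new group by locality. It persists in the old groups, because the radii of their remaining followers have not decreased. Only steps 2 and 3 create leaders, at most one each. We keep the followers of each group in a search tree ordered by distance to the anchor. Step 4 needs to inspect only the groups affected by a change. □

By Theorem 3.1(ii), the roots $D_t$ with radii $2\sqrt\rho\,h(z)$ form a local stream. Let $G_t^{\rm hi}$ be the set that Lemma 4.1 maintains for it.

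**Corollary 4.2.** *We have $|G^{\rm hi}_t|\le|D_t|$ and $\mathtt{conn}_t(G_t^{\rm hi})=O(\sqrt\rho\,(\mathtt{Opt}_t+b))$.*

*Proof.* By Theorem 3.1(i) and Lemma 4.1, each $q\in P_t$ is within distance $8\sqrt\rho\,h(q)$ of $G_t^{\rm hi}$. Apply Lemma 2.3. □

### 4.2. Maintaining a Solution When the Optimum Is Small

The second solution is always a constant-factor approximation, but it is cheap to maintain only while $M_t$ is small.

**Lemma 4.3.** *There is a procedure that can be started at any time $t_0$ and that maintains $G_t^{\rm lo}\subseteq P_t$ with*
$$|G_t^{\rm lo}|\le\kappa_2\,\mathtt{Opt}_t\qquad\text{and}\qquad\mathtt{conn}_t(G_t^{\rm lo})=O(\mathtt{Opt}_t).$$
*For $t>t_0$ we have $|G_t^{\rm lo}\setminus G_{t-1}^{\rm lo}|\le2$. Each step, including the first, takes $(M_t+b)^{O(1)}$ work.*

*Proof.* For $0\le i\le L$, let $\mu_i=300\cdot2^{-i}$. We maintain sets $N_i\subseteq P_t$ with three properties.

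(N1) Every $z\in N_i$ has $r_t(z)\le\mu_i$.

(N2) Distinct points of $N_i$ are more than $16\mu_i$ apart.

(N3) Every $p\in P_t$ with $r_t(p)\le2^{-i}$ has $\mathtt{dist}(p,N_i)\le17\mu_i$.

**The Algorithm.** To *offer* a point $z$ to $N_i$ means to add it if $\hat r_t(z)\le\mu_i$ and $\mathtt{dist}(z,N_i)>16\mu_i$. At time $t_0$, start with $N_i=\emptyset$ and offer all points of $Z_{t_0}$. At a later time $t$, first remove from $N_i$ all points within distance $\mu_i$ of $x_t$. Then offer all points of $Z_t$ within distance $19\mu_i$ of $x_t$.

Property (N2) is immediate. Property (N1) holds for added points since $r_t\le\hat r_t$. It holds for retained points because their balls of radius $\mu_i$ are unchanged.

For (N3), let $r_t(p)\le2^{-i}$. Suppose first that $t>t_0$ and $\mathtt{dist}(p,x_t)>18\mu_i$. Then $p\in P_{t-1}$ and $r_{t-1}(p)\le2^{-i}$. The point of $N_i$ that was within distance $17\mu_i$ of $p$ is more than $\mu_i$ from $x_t$, so it is retained. In the remaining case, take $z\in Z_t$ within distance $8\cdot2^{-i}\le\mu_i$ of $p$. Lemma 2.2 and Corollary 3.2 give $\hat r_t(z)\le32\cdot9\cdot2^{-i}\le\mu_i$. The point $z$ is offered, so afterwards $\mathtt{dist}(z,N_i)\le16\mu_i$, which proves (N3).

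Call $z\in N_i$ *exposed at scale $i$* if $\mathtt{dist}(z,N_{i+1})>10\mu_i$, where $N_{L+1}=\emptyset$. Let $Q_t$ be the set of points exposed at some scale. Put $\sigma_t(z)=19\mu_i$ for the largest $i$ at which $z$ is exposed.

This stream is local. Indeed, a fresh point $z$ with radius $19\mu_i$ was not exposed at scale $i$ before the update. So either it has just been added to $N_i$, or a point of $N_{i+1}$ within distance $10\mu_i$ of it has just been removed. In both cases $\mathtt{dist}(z,x_t)\le19\mu_i$. We obtain $G_t^{\rm lo}$ from Lemma 4.1.

**Connection Cost.** Given $p\in P_t$, choose $i$ with $2^{-i-1}<r_t(p)\le2^{-i}$. By (N3), some point of $N_i$ is within distance $17\mu_i$ of $p$. While the current point, in $N_j$ say, is not exposed at scale $j$, move to a point of $N_{j+1}$ within distance $10\mu_j$. These moves total at most $20\mu_i$, and they end at a request of radius at most $19\mu_i$. Thus $\mathtt{dist}(p,G_t^{\rm lo})\le75\mu_i=O(r_t(p))$, and Lemma 2.2 bounds the sum.

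**Size.** Let $z$ be exposed at scale $i$. Every $p\in B_t(z,\mu_i)$ satisfies
$$2^{-i-1}<r_t(p)\le2\mu_i. \tag{5}$$
The upper bound follows from (N1) and Lemma 2.2. For $i=L$, the lower bound holds because $r_t(p)\ge1/n$. For $i<L$, if it failed, then (N3) would give a point of $N_{i+1}$ within distance $\mu_i+17\mu_{i+1}<10\mu_i$ of $z$, a contradiction.

By (N1) the ball has at least $1/\mu_i$ points, so their radii sum to at least $1/600$. A given point lies in at most one such ball per scale, by (N2), and in such balls at no more than $11$ scales, by (5). Hence
$$|Q_t|\le6600\sum_pr_t(p)\le\kappa_2\,\mathtt{Opt}_t,\qquad\text{where }\kappa_2=20000.$$

**Work.** Each point of $N_i$ has a point of $Z_t$ within distance $8\mu_i$, and these points are distinct by (N2). So $|N_i|\le M_t$. Also $M_{t-1}\le M_t+O(b^2)$ by Theorem 3.1(ii). All the steps above can therefore be carried out by exhaustive search within the stated bound. □

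### 4.3. Worst-Case Recourse: Combining the Two Solutions

Let $V_t=M_t+|D_t|$ be the total number of roots in our $2b+2$ structures. By Theorem 3.1,
$$|V_t-V_{t-1}|\le\beta:=3b(2b+2),\qquad V_t\le(2b+2)\,\kappa_1(4\rho\,\mathtt{Opt}_t+b^3).$$
Put $K=(2b+2)\,\kappa_1(16\rho+1)\,b^3$. The *preferred* solution at time $t$ is $G^{\rm hi}$ if $V_t\ge K$, and $G^{\rm lo}$ otherwise. Note that
$$V_t\ge K\quad\Longrightarrow\quad\mathtt{Opt}_t\ge4b^3. \tag{6}$$

**The Algorithm.** One of the two solutions is *current*; initially it is $G^{\rm lo}$. We always maintain $G^{\rm hi}$. We run the procedure of Lemma 4.3 only while $G^{\rm lo}$ is current or preferred, restarting it when needed. Let $\nu=2\kappa_2+2$. At time $t$ we form a *target set* $T_t$ as follows.

- If the current solution is preferred, abandon any transition in progress, and let $T_t$ be the current solution.
- Otherwise, continue the *transition* to the preferred solution, or begin one. A transition keeps a *revealed* subset of the preferred solution, initially empty. Drop from this subset the points that have left the preferred solution. Then reveal $\nu$ more points, or all the remaining ones if there are fewer. Let $T_t$ be the union of the current solution and the revealed set. If everything is now revealed, the transition ends, and the preferred solution is current from time $t+1$ on.

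The solution that is current at time $t$ was entirely contained in $T_{t-1}$ at time $t-1$, and it gains at most two points. Hence
$$|T_t\setminus T_{t-1}|\le\nu+2. \tag{7}$$

**Claim 4.4.** *If $G^{\rm lo}$ is current or preferred at time $t$, then $V_t\le(K+\beta)(1+\beta)$. If $G^{\rm hi}$ is current or preferred at time $t$, then $\mathtt{Opt}_t\ge b^3$.*

*Proof.* For a preferred solution, the claim follows from the definition and (6). So suppose that a transition to a solution $G$ began at time $s$ and is in progress at time $t$. At time $s-1$, the other solution was preferred. In each step, at least $\nu-2=2\kappa_2$ fewer points remain unrevealed, until none remain. Therefore $t-s\le|G_s|/(2\kappa_2)$.

If $G=G^{\rm hi}$, then $V_{s-1}<K$, so $|G_s|\le V_s\le K+\beta$. Thus $V_t\le V_s+\beta(t-s)\le(K+\beta)(1+\beta)$.

If $G=G^{\rm lo}$, then $\mathtt{Opt}_s\ge4b^3-1$ by (6) and (2). Lemma 4.3 gives $t-s\le\mathtt{Opt}_s/2$. By (2), $\mathtt{Opt}_t\ge\mathtt{Opt}_s/2\ge b^3$. □

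**Claim 4.5.** *We have $\mathtt{conn}_t(T_t)=O(\sqrt\rho\,\mathtt{Opt}_t)$. Moreover, there is an absolute integer constant $\kappa_3$ such that $|T_s|\le\kappa_3(\sqrt\rho\,\mathtt{Opt}_t+t-s)$ for all $s\le t$.*

*Proof.* The set $T_t$ contains the current solution. The first bound thus follows from Lemma 4.3, or from Corollary 4.2 and Claim 4.4.

The solution $G^{\rm lo}$ contributes at most $\kappa_2\,\mathtt{Opt}_s$ points to $T_s$. The solution $G^{\rm hi}$ contributes only if $b^3\le\mathtt{Opt}_s$, by Claim 4.4. In that case, Theorem 3.1(iii) bounds its contribution by
$$\kappa_1(\sqrt\rho\,\mathtt{Opt}_t+\mathtt{Opt}_s)+2(t-s).$$
Finally, $\mathtt{Opt}_s\le\mathtt{Opt}_t+(t-s)$ by (2). □

**The Output.** To obtain $F_t$ from $F_{t-1}$, remove $x_t$ if it was deleted, and open all points of $T_t$. Then close $\kappa_3+\nu+2$ facilities outside $T_t$, or all of them if there are fewer. This gives our general result.

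**Theorem 4.6.** *Consider uniform facility location in a metric space with near-neighbor oracles of factor $\rho$, under the assumptions of Section 2. There is a randomized algorithm that whp maintains an $O(\sqrt\rho)$-approximate solution at all times, with $O(1)$ worst-case recourse. Each update takes $O(\log^2n)$ oracle operations and $(\rho\log n)^{O(1)}$ work. The constants in the ratio and the recourse are absolute.*

*Proof.* We always have $T_t\subseteq F_t\subseteq P_t$. By (7), an update opens at most $\nu+2$ facilities, and it removes at most $\kappa_3+\nu+3$. The bound on the connection cost follows from Claim 4.5.

To bound $|F_t|$, let $s\le t$ be the last time at which $F_s=T_s$; time $0$ qualifies. Each later update closed the full quota of facilities, so it reduced the size by at least $\kappa_3$. By Claim 4.5,
$$|F_t|\le|T_s|-\kappa_3(t-s)\le\kappa_3\sqrt\rho\,\mathtt{Opt}_t.$$

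The $2b+2$ structures use $O(b^2)$ oracle operations per update, and $G^{\rm hi}$ takes $\mathrm{polylog}\,n$ work. If $G^{\rm lo}$ is running at time $t-1$ or $t$, then $V_t=(\rho\log n)^{O(1)}$ by Claim 4.4. This bounds the work of Lemma 4.3, and it lets us list $T_t$ and $T_{t-1}$ in full. At all other times, the target set is $G^{\rm hi}$ and changes by $O(b)$ points. We store $F_t\setminus T_t$ in a search tree, so the output is updated within the same bound. □

*Proof of Theorem 1.1.* Apply Theorem 4.6 with $\rho=2c^2$ and the oracle of Lemma 2.1(i). The ratio is $O(c)$. A distance evaluation takes $O(d)$ time, so the update time is $d\,n^{1/(3c^4)+o(1)}=O(d\,n^{1/c^4})$. □

Using Lemma 2.1(ii) instead gives the following.

**Corollary 4.7.** *In the setting of Theorem 1.1, whp one can maintain an $O(\sqrt{\log n/\log\log n})$-approximation with $d\cdot\mathrm{polylog}\,n$ worst-case update time and $O(1)$ worst-case recourse.*

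## 5. A Matching Lower Bound for Black-Box Reductions

Consider algorithms that learn about the metric only through two kinds of *calls*: exact distance evaluations, and $\rho$-approximate nearest-neighbor queries against subsets of their choice. The algorithm of Theorem 4.6 is of this type. Our hard instance hides isolated points among small clusters, in the spirit of the lower bounds for general metrics of Bădoiu et al. (2005).

**Theorem 5.1.** *Let $\rho\ge4$, $a=\lfloor\sqrt\rho\rfloor$, and $n=ak$ for an integer $k\ge24$. Suppose that for every $n$-point metric and every valid oracle, with probability at least $2/3$, an algorithm makes at most $q$ calls and outputs an $(a/100)$-approximate solution. Then $q\ge n^2/(14\rho)$.*

In particular, a dynamic algorithm with this ratio needs $\Omega(n/\rho)$ calls per update, even when there are only insertions and the bound is amortized.

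*Proof.* Independently, make each point *isolated* with probability $1/a$, and otherwise give it a uniformly random color from $\{1,\dots,k\}$. Distinct points of the same color are at distance $1/a$, and all other pairs are at distance $a$. This is a metric.

All nonzero distances are within a factor $a^2\le\rho$ of each other. So the oracle may always return the stored point of smallest index, other than the query itself. Every call then reveals at most the distance of one pair known to the algorithm.

Modify the algorithm to output $\emptyset$ if it is about to exceed $q$ calls, or if its solution has more than $n/25$ points. Let $F$ be the output of the modified algorithm.

By Chebyshev's inequality, the number of isolated points lies in $[k/2,3k/2]$ with probability at least $5/6$. The optimum is then at most $4k$: open all isolated points and one point of each color that occurs. Hence, with probability at least $1/2$, this event holds and $F$ has cost at most $ak/25=n/25$. In that case $F$ misses at most $k/25$ isolated points, so it contains at least $0.46k$ of them. Together with $|F|\le n/25$, this gives
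$$\sum_u\Pr[u\in F\mid u\text{ isolated}]\ge0.23\,n,\qquad\sum_u\Pr[u\in F\mid u\text{ colored}]\le2\,\mathbb E|F|\le0.08\,n.$$

Let $q_u$ be the number of revealed pairs that involve $u$. Fix the algorithm's random bits and the status of all other points, and run the algorithm with $u$ isolated. If $u$ instead receives a random color, the execution is unchanged unless that color equals the color of one of its $q_u$ partners. Hence
$$\Pr[u\in F\mid u\text{ isolated}]-\Pr[u\in F\mid u\text{ colored}]\le\frac{\mathbb E[q_u\mid u\text{ isolated}]}k\le\frac{a\,\mathbb E\,q_u}k.$$
Summing over $u$ and using $\sum_uq_u\le2q$, we get $0.15\,n\le2aq/k$. Thus $q\ge0.075\,k^2\ge n^2/(14\rho)$. □

## References

Andoni, A. and Indyk, P. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In *FOCS*, 2006.

Bădoiu, M., Czumaj, A., Indyk, P., and Sohler, C. Facility location in sublinear time. In *ICALP*, 2005.

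Bhattacharya, S., Goranci, G., Jiang, S. H.-C., Qian, Y., and Zhang, Y. Dynamic facility location in high dimensional Euclidean spaces. In *ICML*, 2024.

Bhattacharya, S., Costa, M., Farokhnejad, E., Jiang, S. H.-C., Jin, Y., and Lou, J. Fully dynamic Euclidean k-means. arXiv:2507.11256, 2025.

Charikar, M. and Guha, S. Improved combinatorial algorithms for the facility location and k-median problems. In *FOCS*, 1999.

Cohen-Addad, V., Hjuler, N., Parotsidis, N., Saulpic, D., and Schwiegelshohn, C. Fully dynamic consistent facility location. In *NeurIPS*, 2019.

Czumaj, A., Gao, G., Jiang, S. H.-C., Krauthgamer, R., and Veselý, P. Fully scalable MPC algorithms for clustering in high dimension. In *ICALP*, 2024.

Datar, M., Immorlica, N., Indyk, P., and Mirrokni, V. S. Locality-sensitive hashing scheme based on p-stable distributions. In *SoCG*, 2004.

Fan, C. Dynamic k-median with worst-case update time and recourse. arXiv:2611.17296, 2026.

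Goel, A., Indyk, P., and Varadarajan, K. R. Reductions among high dimensional proximity problems. In *SODA*, 2001.

Goranci, G., Henzinger, M., and Leniowski, D. A tree structure for dynamic facility location. In *ESA*, 2018.

Goranci, G., Jiang, S. H.-C., Kiss, P., Kong, Q., Qian, Y., and Szilagyi, E. Tree embedding in high dimensions: Dynamic and massively parallel. In *SODA*, 2026.

Grilnberger, M. and Skarlatos, A. Adaptive fully dynamic k-center clustering with (near-)optimal worst-case guarantees. arXiv:2604.01726, 2026.

Har-Peled, S., Indyk, P., and Motwani, R. Approximate nearest neighbor: Towards removing the curse of dimensionality. *Theory Comput.*, 8:321–350, 2012.

Jain, K. and Vazirani, V. V. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48(2):274–296, 2001.

Jiang, S. H.-C., Jin, Y., Lou, J., and Lu, P. Local search for clustering in almost-linear time. arXiv:2504.03513, 2025.

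Łącki, J., Haeupler, B., Grunau, C., Jayaram, R., and Rozhoň, V. Fully dynamic consistent k-center clustering. In *SODA*, 2024.

Mettu, R. R. and Plaxton, C. G. The online median problem. *SIAM J. Comput.*, 32(3):816–832, 2003.

Meyerson, A. Online facility location. In *FOCS*, 2001.

## A. Proof of Lemma 2.1

We follow the usual LSH construction (Har-Peled et al., 2012), adjusted so that the time bound holds in the worst case. Suppose that a random hash function can be sampled and evaluated in time $T$, and that it has the following properties.

- Points at distance at most $R/\rho$ collide with probability at least $p_1$.
- Points at distance more than $R$ collide with probability at most $p_2\le1/2$.
- The exponent $\eta=\ln p_1/\ln p_2$ is at most $1/2$.

Concatenate $k=\lceil\ln(2n)/\ln(p_1/p_2)\rceil=O(\log n)$ independent functions. Build $\lceil2b\,p_1^{-k}\rceil$ independent tables of this kind, each stored as a balanced search tree. A query inspects one point of its bucket in each table. It returns an inspected point within distance $R$ if there is one, and $\bot$ otherwise.

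Suppose that some $q\in S$ is within distance $R/\rho$ of the query. In a given table, with probability at least $p_1^k-np_2^k\ge p_1^k/2$, the query's bucket contains $q$ and contains no point farther than $R$. So the query fails with probability at most $e^{-b}$, and a union bound covers all times and all queries in $U$. Since $p_1^{-k}\le p_1^{-1}(2n)^{\eta/(1-\eta)}$, each operation, as well as the initialization, takes time
$$p_1^{-1}\,n^{\eta/(1-\eta)}\,(T+d)\cdot\mathrm{polylog}\,n.$$

For (i), we use the hash family of Andoni & Indyk (2006). For every fixed $\rho>1$ and large $n$, it has $\eta\le1/\rho^2+o(1)$, $p_1\ge n^{-o(1)}$, $p_2\le1/2$ and $T=d\,n^{o(1)}$. For $\rho=2c^2$ this gives $\eta/(1-\eta)\le1/(3c^4)+o(1)$.

For (ii), we use the hash function $x\mapsto\lfloor(\langle g,x\rangle+u)/R\rfloor$ of Datar et al. (2004), where $g$ is a standard Gaussian vector and $u$ is uniform in $[0,R)$. Two points at distance $\delta$ collide with probability $\mathbb E\max\{0,1-|g_1|\delta/R\}$. This is at least $1-1/\rho$ for $\delta\le R/\rho$, and at most $1/\sqrt{2\pi}<1/2$ for $\delta>R$. Hence $T=O(d)$ and $\eta=O(1/\rho)$, and $n^{O(1/\rho)}=\mathrm{polylog}\,n$ for $\rho=\log n/\log\log n$. □
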